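# A 7/13-Approximation for Adaptive Influence Maximization with Any Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive influence maximization (IM) problem, $k=rb$ seed nodes are chosen in $r$ batches of size $b$, and the cascade of each batch is observed before the next batch is chosen. Huang et al. (2020) approximate the optimal such policy within $1-e^{-\rho_b}-\varepsilon$, where $\rho_b=1-(1-1/b)^b$. This ratio falls to $0.4685$ as $b$ grows, and its high-probability version needs many batches. In this paper, we obtain the ratio $7/13-\varepsilon\approx0.5385-\varepsilon$ for all $b$ and $r$. The guarantee holds both in expectation and with high probability, and the running time does not increase beyond a logarithmic dependence on the failure probability. The result follows from a new analysis of batched greedy selection that applies to a general class of adaptive objectives. We also show that, on this class, the worst-case ratio of batched greedy selection is below $0.545$, so the analysis is tight to within $0.007$.

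## 1 Introduction

A viral marketing campaign gives a product to a few users of a social network, called seeds, and relies on them to influence others. The influence maximization (IM) problem of Kempe et al. [2] is to choose $k$ seeds whose expected influence is largest. A campaign can do better if it chooses later seeds after seeing whom the earlier ones reached. Each observation means waiting for a cascade to finish, however, so a campaign may have time for only a few large batches.

Golovin and Krause [3] show that the greedy policy achieves the ratio $1-1/e$ when each batch is a single seed. With larger batches, finding the best batch is itself NP-hard. Existing analyses [1,5,6,7] therefore pay for greedy selection twice, once inside each batch and once across batches. The strongest of them is due to Huang et al. [1], whose framework AdaptGreedy achieves $1-e^{-\rho_b}-\varepsilon$. The quantity $1-e^{-\rho_b}$ is $0.5276$ for $b=2$ and decreases to $0.4685$.

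Later work recovers $1-1/e-\varepsilon$ when the policy may use polylogarithmically many batches and choose their sizes [8]. To our knowledge, no published result improves on [1] when the number of batches is prescribed and arbitrary.

**Contribution.** First, we show that batched greedy selection achieves the ratio
$$\gamma_{b,r}:=\max\Big\{\frac7{13},\ 1-\Big(1-\frac{\rho_b}{r}\Big)^r\Big\}$$
for a general class of adaptive objectives that includes adaptive IM. The second term is what the argument of [1] yields. The first term is new, and it exceeds $1-e^{-\rho_b}$ for every $b\ge2$. The idea is that a greedy batch can be far from the best batch only if little can be gained by enlarging it. In that case, a whole batch of the optimal policy can be charged to it at little extra cost.

Second, we instantiate AdaptGreedy so that it achieves $\gamma_{b,r}-\varepsilon$ in expectation and also with probability $1-\delta$ (Theorem 4). The latter guarantee holds for every $r$, whereas that of [1] requires $r>\ln(1/\delta)/(2\varepsilon^2)$. The instantiation uses the sampling method of Zhang [13].

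Third, we construct objectives in the general class on which batched greedy selection obtains less than $0.545$ of the optimum (Theorem 5). For two batches, we determine its worst-case ratio exactly.

## 2 Preliminaries

### 2.1 IM and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. In the independent cascade model, each edge $(u,v)$ is *live* independently with probability $p(u,v)$. A *realization* specifies the live edges, and a seed set activates the nodes that it reaches along live paths. We write $\sigma_G(S)$ for the expected number of nodes activated by $S$. This function is monotone and submodular [2].

### 2.2 Adaptive IM

One random realization is drawn and kept hidden. A policy selects batches $S_1,\dots,S_r$ of at most $b$ nodes each, where $rb\le n$. After each batch, it sees the activated nodes and the status of their outgoing edges. The *residual graph* $G_i$ is the subgraph induced by the nodes that are still inactive before batch $i$. We compare against $\mathrm{OPT}$, the largest expected spread of any such policy.

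### 2.3 Existing Solutions

AdaptGreedy [1] runs a non-adaptive IM algorithm on $G_i$ to obtain $S_i$. With the algorithm EPIC, it achieves the expected ratio $1-e^{\rho_b(\varepsilon-1)}$ in expected time
$$O\big(r(b\log n+\log\tfrac1\varepsilon)(m+n)/\varepsilon^2\big).$$
Huang et al. also give a *worst-case* guarantee. This means that, with probability $1-\delta$ over the random bits of the algorithm, the resulting deterministic policy has the stated expected spread. For this guarantee, their error parameter grows by $\sqrt{\ln(1/\delta)/(2r)}$.

Their analysis uses only the approximation ratio of each batch. We will also use a bound on the gain that remains available once the batch has been chosen.

## 3 Our Solution

We first analyze batched policies for a general adaptive objective, and then specialize to adaptive IM.

### 3.1 Notations and Definitions

We use the model of [3]. There is a finite set of items, and a random realization $\Phi$ assigns a state to each of them. Selecting an item reveals its state. A *partial realization* $\psi$ records the states of a set $\operatorname{dom}(\psi)$ of items, and $\Phi\sim\psi$ means that $\Phi$ agrees with $\psi$. We consider only partial realizations of positive probability.

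The utility $f(S,\Phi)$ is nonnegative, with $f(\emptyset,\Phi)=0$. For a fixed set $S$, let
$$\Delta(S\mid\psi):=\mathbb E\big[f(\operatorname{dom}(\psi)\cup S,\Phi)-f(\operatorname{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$

**Definition 1 (Batch Submodularity).** The objective is *batch submodular* if:

- **(A1)** for every $\psi$, the set function $\Delta(\cdot\mid\psi)$ is monotone and submodular;
- **(A2)** $\Delta(S\mid\psi')\le\Delta(S\mid\psi)$ whenever $\psi\subseteq\psi'$ and $|S|\le2b$.

A policy selects $r$ batches of at most $b$ items and observes their states after each batch. We write $f_{\mathrm{avg}}(\pi)$ for the expected utility of a deterministic policy $\pi$, and $\mathrm{OPT}$ for its maximum. A randomized policy is a mixture of deterministic policies $\pi(\omega)$, so it cannot exceed $\mathrm{OPT}$.

### 3.2 Batched Greedy Policy

The *batched greedy policy* builds each batch one item at a time. It always adds an item of largest marginal gain for $\Delta(\cdot\mid\psi)$, where $\psi$ is the current observation.

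We measure a batch $S$ against two quantities:
$$a(\psi):=\max_{|T|\le b}\Delta(T\mid\psi),\qquad \ell(S,\psi):=\max_{|T|\le b}\Delta(S\cup T\mid\psi)-\Delta(S\mid\psi).$$
Thus $a$ is the value of the best batch, and $\ell$ is the most that $b$ more items could add to $S$ without further feedback. By (A1),
$$0\le\ell(S,\psi)\le a(\psi)\le\Delta(S\mid\psi)+\ell(S,\psi).\tag{1}$$

**Definition 2 (Defect).** The *defect* $d(S,\psi)$ is the least $d\ge0$ such that $\Delta(S\mid\psi)+d\ge\rho_b\,a(\psi)$ and
$$\Delta(S\mid\psi)+d\ge(1-e^{-z})\,a(\psi)+(1-z)\,\ell(S,\psi)\qquad\text{for all }z\in[0,1].$$

The same definitions apply to any set function in place of $\Delta(\cdot\mid\psi)$. The next lemma combines two standard properties of greedy selection [15]. Its case $q=0$ says that greedy batches have no defect.

**Lemma 1.** *Let $g$ be monotone and submodular, with $g(\emptyset)=0$ and $a=\max_{|T|\le b}g(T)$. Start from any set of at most $q<b$ items and perform $b-q$ greedy steps. The resulting set $S$ has defect at most $qa/b$ with respect to $g$.*

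*Proof.* Let $S^j$ be the set after $j$ steps, and let $\ell=\max_{|T|\le b}g(S\cup T)-g(S)$. By submodularity, adding at most $b$ items to $S^j$, or to its superset $S$, gains at most $b$ times the gain of step $j+1$. Hence
$$b\big(g(S^{j+1})-g(S^j)\big)\ge\max\{a-g(S^j),\ \ell\}.$$
The first term gives $g(S)\ge(1-(1-1/b)^{b-q})a\ge(\rho_b-q/b)a$.

Let $h$ be the piecewise linear function with $h(j/b)=g(S^j)$, extended from $1-q/b$ to $1$ with slope $a$. Since $\ell\le a$, we have $h'\ge\max\{a-h,\ell\}$ almost everywhere on $[0,1]$. Therefore $h(z)\ge(1-e^{-z})a$ and $h(1)\ge h(z)+(1-z)\ell$. As $h(1)=g(S)+qa/b$, the lemma follows. ∎

### 3.3 Approximation Guarantees

#### 3.3.1 Deterministic Policies

Fix a deterministic policy $\pi$. Let $S_i$ be its $i$-th batch, and let $\Psi_i$ be its observation after $i$ batches.

**Theorem 1.** *If the objective is batch submodular, then*
$$f_{\mathrm{avg}}(\pi)\ge\gamma_{b,r}\,\mathrm{OPT}-\sum_{i=1}^r\mathbb E\big[d(S_i,\Psi_{i-1})\big].$$
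*In particular, the batched greedy policy is a $7/13$-approximation for all $b$ and $r$.*

To prove the theorem, we describe each round by three numbers:
$$c_i:=\mathbb E\big[\Delta(S_i\mid\Psi_{i-1})+d(S_i,\Psi_{i-1})\big],\quad \alpha_i:=\mathbb E[a(\Psi_{i-1})],\quad \lambda_i:=\mathbb E[\ell(S_i,\Psi_{i-1})].$$
The theorem states that $\sum_ic_i\ge\gamma_{b,r}\mathrm{OPT}$. Definition 2 and (1) give
$$c_i\ge\rho_b\alpha_i,\qquad c_i+\lambda_i\ge\alpha_i,\tag{2}$$
$$c_i\ge(1-e^{-z})\alpha_i+(1-z)\lambda_i\qquad\text{for all }z\in[0,1].\tag{3}$$

The usual analysis rests on the inequality $\mathrm{OPT}\le\sum_{l<i}c_l+r\alpha_i$. Our main lemma shows that each earlier round $l$ may replace one of the $r$ copies of $\alpha_i$ by $\lambda_l$.

**Lemma 2.** *For every $1\le i\le r$,*
$$\mathrm{OPT}\le\sum_{l<i}\big(c_l+\min\{\lambda_l,\alpha_i\}\big)+(r-i+1)\,\alpha_i.$$

*Proof.* Run $\pi$ and a deterministic optimal policy on the same realization, each seeing only its own feedback. Let $T_j$ and $\Psi_j^*$ be the batches and observations of the optimal policy. For $0\le l,j\le r$, define
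$$F(l,j):=\mathbb E\big[f(S_1\cup\dots\cup S_l\cup T_1\cup\dots\cup T_j,\Phi)\big].$$
Then $F(0,0)=0$ and $F(0,r)=\mathrm{OPT}$.

Both policies are deterministic. So, for any possible pair $(\psi,\psi^*)$, the event $(\Psi_l,\Psi_j^*)=(\psi,\psi^*)$ is exactly the event $\Phi\sim\psi\cup\psi^*$. Let $B$ be a set of at most $2b$ items that is determined by this pair. Adding $B$ to the union in $F(l,j)$ increases the expected utility by $\mathbb E[\Delta(B\mid\Psi_l\cup\Psi_j^*)]$. By (A1) and (A2),
$$0\le\mathbb E[\Delta(B\mid\Psi_l\cup\Psi_j^*)]\le\mathbb E[\Delta(B\mid\Psi_l)].$$
Here $\Delta$ is evaluated at the realized set $B$, regarded as a fixed set.

The sets $S_{l+1}$, $T_{j+1}$ and $S_{l+1}\cup T_{j+1}$ are all determined by $(\Psi_l,\Psi_j^*)$. Taking each of them as $B$ gives
$$\begin{aligned}
0\le F(l+1,j)-F(l,j)&\le c_{l+1},\\
F(l,j+1)-F(l,j)&\le\alpha_{l+1},\\
F(l+1,j+1)-F(l,j)&\le c_{l+1}+\lambda_{l+1}.
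\end{aligned}$$
We call these horizontal, vertical and diagonal steps, respectively.

Let $D=\{l<i:\lambda_l<\alpha_i\}$. Starting from $(0,0)$, take $i-1$ steps, where step $l$ is diagonal if $l\in D$ and horizontal otherwise. Then take $r-|D|$ vertical steps. The path ends at $(i-1,r)$, so
$$\mathrm{OPT}\le F(i-1,r)\le\sum_{l<i}c_l+\sum_{l\in D}\lambda_l+(r-|D|)\alpha_i.$$
This is the claimed bound. ∎

We next remove the dependence on $r$. Let $c,\alpha,\lambda$ be the step functions on $[0,1)$ that equal $rc_i,r\alpha_i,r\lambda_i$ on $[\frac{i-1}r,\frac ir)$. They satisfy (3) at every point.

**Lemma 3.** *For all $0\le u\le t<1$,*
$$\mathrm{OPT}\le\int_0^tc(s)\,ds+\int_u^t\lambda(s)\,ds+(1-t+u)\,\alpha(t).$$

*Proof.* Write $t=(i-1+\tau)/r$ with $0\le\tau<1$. The right-hand side is at least
$$\int_0^t\big(c(s)+\min\{\lambda(s),\alpha(t)\}\big)ds+(1-t)\alpha(t).$$
This equals the bound in Lemma 2 plus $\tau\,(c_i+\min\{\lambda_i,\alpha_i\}-\alpha_i)$. The added term is nonnegative by (2). ∎

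It remains to average these inequalities so that (3) absorbs all terms in $\alpha$ and $\lambda$. The following lemma supplies the weights. Let
$$y_0=\tfrac6{13},\qquad y_1=\tfrac9{16},\qquad y_2=\tfrac34.$$
For $y\in[y_0,1]$, set $\zeta(y)=y_2$ if $y<y_1$, and $\zeta(y)=1$ otherwise. Let $z(y)=2-\zeta(y)/y$, which lies in $[2/9,1]$.

**Lemma 4.** *There is a continuous, increasing, piecewise smooth function $t:[y_0,1]\to[0,1)$ with $t(y_0)=0$ such that, except at the breakpoints,*
$$1-t(y)+u(y)\le y\,(1-e^{-z(y)})\,t'(y).\tag{4}$$
*Here $u(y)=0$ for $y<y_2$, and $u(y)=t(y_1)$ for $y\ge y_2$.*

*Proof.* The inequality $\coth x\le1/x+x/3$ gives
$$\frac1{1-e^{-z}}=\frac12+\frac12\coth\frac z2\le P(z):=\frac1z+\frac12+\frac z{12}.$$
Define $t$ by $t(y_0)=0$ and
$$t'(y)=\frac{P(z(y))}{y}\,\big(1-t(y)+u(y)\big).$$
The last factor stays positive, so $t$ is increasing and (4) holds. We must check that $t(1)<1$.

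Let $I_1,I_2,I_3$ be the integrals of $P(z(y))/y$ over $[y_0,y_1]$, $[y_1,y_2]$ and $[y_2,1]$. On these intervals, $z$ runs over $[\frac38,\frac23]$, $[\frac29,\frac23]$ and $[\frac23,1]$, respectively. We have $dy/y=dz/(2-z)$ and
$$\frac{P(z)}{2-z}=\frac1{2z}+\frac{7}{6(2-z)}-\frac1{12}.$$
Consequently,
$$\begin{aligned}
I_1&=\ln\tfrac43+\tfrac76\ln\tfrac{39}{32}-\tfrac7{288}=0.49417\ldots<\ln1.64,\\
I_2&=\tfrac12\ln3+\tfrac76\ln\tfrac43-\tfrac1{27}=0.84789\ldots<\ln2.34,\\
I_3&=\tfrac12\ln\tfrac32+\tfrac76\ln\tfrac43-\tfrac1{36}=0.51058\ldots<\ln\tfrac53.
\end{aligned}$$
Solving the equation on each interval gives $t(y_1)=1-e^{-I_1}$, $t(y_2)=1-e^{-I_1-I_2}$, and
$$1-t(1)+t(y_1)=\big(e^{-I_1-I_2}+t(y_1)\big)e^{-I_3}.$$
Thus $t(1)<1$ is equivalent to $(e^{I_1}-1)\,e^{I_2}\,(e^{I_3}-1)<1$. This product is less than $0.64\cdot2.34\cdot\frac23=0.9984$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $t=t(y)$ and $u=u(y)$, and integrate over $y\in[y_0,1]$. The left-hand side becomes $\frac7{13}\mathrm{OPT}$.

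On the right-hand side, substitute $s=t(x)$ and exchange the order of integration. The point $t(x)$ lies in $[0,t(y)]$ when $y\ge x$, which is a range of length $1-x$. Up to endpoints, it lies in $[u(y),t(y)]$ when $x\le y\le\zeta(x)$, which is a range of length $\zeta(x)-x=x(1-z(x))$. Using (4) for the last term, we obtain
$$\frac7{13}\mathrm{OPT}\le\int_{y_0}^1\Big[(1-x)\,c+x\big((1-z(x))\,\lambda+(1-e^{-z(x)})\,\alpha\big)\Big]t'(x)\,dx,$$
where $c,\lambda,\alpha$ are evaluated at $t(x)$. By (3), the bracket is at most $c(t(x))$. Hence
$$\frac7{13}\mathrm{OPT}\le\int_0^{t(1)}c(s)\,ds\le\sum_{i=1}^rc_i.$$

For the other term of $\gamma_{b,r}$, Lemma 2 and (2) give $c_i\ge\frac{\rho_b}r(\mathrm{OPT}-\sum_{l<i}c_l)$. Induction on $i$, as in [1,3], yields $\sum_ic_i\ge(1-(1-\rho_b/r)^r)\mathrm{OPT}$. ∎

**Remark 1 (Two Batches).** For $r=2$, Lemma 2 bounds $\mathrm{OPT}$ by each of $2\alpha_1$, $c_1+2\alpha_2$ and $c_1+\lambda_1+\alpha_2$. Let $z_*=0.4428\ldots$ solve $z+e^z=2$, and put $y=(1+1/e)/(3-z_*)$. Add the three bounds with the nonnegative weights $y(1-e^{-z_*})/2$, $1-y(2-z_*)$ and $y(1-z_*)$. The coefficient of $\alpha_2$ is then $1-1/e$, so (3) gives
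$$c_1+c_2\ge\gamma_*\mathrm{OPT},\qquad\gamma_*:=1-\tfrac12(1+1/e)\,e^{-z_*}=0.5607\ldots$$

#### 3.3.2 Expected and Worst-case Guarantees

We now allow batches that are chosen by sampling and may occasionally be poor.

**Theorem 2.** *Let the objective be batch submodular, let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, and put $\delta'=\varepsilon\delta/(2r)$. Suppose that a policy uses fresh random bits in each round. Suppose also that, given any observation $\psi$, its next batch has defect at most $\varepsilon a(\psi)/4$ with probability at least $1-\delta'$. Then*
$$\mathbb E_\omega[f_{\mathrm{avg}}(\pi(\omega))]\ge(\gamma_{b,r}-\varepsilon)\mathrm{OPT}
\quad\text{and}\quad
\Pr_\omega\big[f_{\mathrm{avg}}(\pi(\omega))\ge(\gamma_{b,r}-\varepsilon)\mathrm{OPT}\big]\ge1-\delta.$$

*Proof.* Call a round *bad* if its defect exceeds $\varepsilon a(\psi)/4$. In any other round,
$$\Delta(S\mid\psi)\ge(\rho_b-\tfrac18)\,a(\psi)\ge a(\psi)/2,$$
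so the defect is at most $\frac\varepsilon2\Delta(S\mid\psi)$. In every round, the defect is at most $a(\psi)$, by (1) and $1-e^{-z}\le z$. Moreover, $a(\psi)\le a(\emptyset)\le\mathrm{OPT}$ by (A2).

For fixed $\omega$, let $Y(\omega)$ be the expected number of bad rounds, where the expectation is over $\Phi$. Theorem 1, applied to $\pi(\omega)$, gives
$$f_{\mathrm{avg}}(\pi(\omega))\ge\big(\gamma_{b,r}-\tfrac\varepsilon2-Y(\omega)\big)\mathrm{OPT}.$$
Exchanging the expectations over $\omega$ and $\Phi$ shows that $\mathbb E_\omega[Y]\le r\delta'=\varepsilon\delta/2$. This proves the first claim. Markov's inequality gives $\Pr[Y>\varepsilon/2]\le\delta$, which proves the second. ∎

Huang et al. [1, Section 5] point out that a union bound over the rounds does not ensure good batches under all realizations at once. The proof above needs only that bad rounds have small total probability.

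### 3.4 Solution Framework for Adaptive IM

In adaptive IM, the items are the nodes. The state of a node consists of its cascade and the status of all edges that leave nodes of that cascade.

**Lemma 5.** *The adaptive IM objective is batch submodular.*

*Proof.* Let $A$ be the active set under $\psi$. No live edge leads from $A$ to $V\setminus A$, and the edges of $G-A$ keep their independent prior distribution. Hence $\Delta(S\mid\psi)=\sigma_{G-A}(S\setminus A)$, which gives (A1).

If $\psi\subseteq\psi'$, then the active set $A'$ under $\psi'$ contains $A$. Every path in $G-A'$ is also a path in $G-A$, which gives (A2). ∎

It therefore suffices to run AdaptGreedy with a batch selection algorithm that has small defect.

## 4 Instantiation of AdaptGreedy

### 4.1 Batch Selection Algorithm

An approximation ratio alone does not bound the defect. We therefore run greedy selection on an estimate that is accurate for all sets of size at most $2b$. We use the sampling scheme of Zhang [13], which builds on sentinel sets [20] and on the stopping rule of [21]. The scheme and its cost analysis are Zhang's. We enlarge the sample and bound the defect, and we include the whole argument for completeness.

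**RR-Sets.** Let $G_i$ have $n_i$ nodes and $m_i$ edges. A random *reverse reachable set* (RR-set) $R$ consists of the nodes that reach a uniformly random root in a fresh realization of $G_i$. For every fixed $S$, we have $\Pr[R\cap S\ne\emptyset]=\sigma_{G_i}(S)/n_i$ [11].

A reverse search generates $R$, spending $O(w(v))$ time to scan node $v$, where $w(v)$ is one plus the in-degree of $v$. Let $w(R)=\sum_{v\in R}w(v)$ and $W=n_i+m_i$.

**Algorithm 1: SelectBatch$(G_i,b,\varepsilon,\delta')$**

1. If $n_i\le b$, return all nodes. Otherwise, set $\eta=\varepsilon/24$, $q=\lfloor\eta b\rfloor$ and $\Lambda=20\eta^{-2}\ln(4(n+1)^{2b}/\delta')$.
2. Draw independent copies of $X=\min\{1,(q+1)w(R)/W\}$ until their sum reaches $\Lambda$. Let $N$ be the number of copies. Stop each search before its next scan once the discovered nodes have weight at least $W/(q+1)$.
3. Form a set $B$ by drawing $q$ nodes independently, each with distribution $w(\cdot)/W$.
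4. Draw $N$ fresh RR-sets. Abandon a search when it is about to scan a node of $B$, since that set is already covered.
5. Starting from $B$, perform $b-q$ greedy steps for covering these RR-sets, and return the result.

### 4.2 Theoretical Analysis of SelectBatch

**Theorem 3.** *Let $a=\max_{|T|\le b}\sigma_{G_i}(T)$. With probability at least $1-\delta'$, SelectBatch returns a batch of defect at most $\varepsilon a/4$. Its expected running time is $O(\Lambda W/(q+1))$.*

*Proof.* If $n_i\le b$, the defect is zero. So assume that $n_i>b$, and let $\mu=\mathbb E[X]$.

*Sample size.* A set of $q+1\le b$ nodes drawn from $w(\cdot)/W$ meets a given $R$ with probability
$$1-(1-w(R)/W)^{q+1}\ge1-e^{-X}\ge X/2.$$
Hence $\mu\le2a/n_i$. By the Chernoff bound, the first $\lfloor\Lambda/(2\mu)\rfloor$ copies of $X$ sum to at least $\Lambda$ with probability at most $e^{-\Lambda/6}\le\delta'/2$. Outside this event, $N\ge\Lambda n_i/(4a)$.

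*Defect.* Condition on such an $N$. Complete the abandoned searches for the purpose of analysis, and let $\hat\sigma(S)$ be $n_i$ times the fraction of the $N$ sets that meet $S$. Step 5 is greedy selection for $\hat\sigma$.

The mean of $N$ independent Bernoulli($p$) variables deviates from $p$ by at least $x$ with probability at most $2\exp(-Nx^2/(2p+x))$. Every set $S$ of size at most $2b$ has $\sigma_{G_i}(S)\le2a$, so
$$\Pr\big[|\hat\sigma(S)-\sigma_{G_i}(S)|\ge\eta a\big]\le2e^{-N\eta^2a/(5n_i)}\le2e^{-\eta^2\Lambda/20}.$$
There are at most $(n+1)^{2b}$ such sets. Thus all their estimates have error at most $\eta a$, except with probability $\delta'/2$.

In that case, Lemma 1 bounds the defect with respect to $\hat\sigma$ by $\eta(1+\eta)a\le2\eta a$. Passing from $\hat\sigma$ to $\sigma_{G_i}$ changes the value of the returned batch and that of the best batch by at most $\eta a$ each, and changes $\ell$ by at most $2\eta a$. The true defect is therefore at most $6\eta a=\varepsilon a/4$.

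*Running time.* Computing one copy of $X$ costs $O(XW/(q+1))$, and the copies sum to at most $\Lambda+1$. This bounds the cost of Step 2. By Wald's identity, it also gives $\mu\,\mathbb E[N]\le\Lambda+1$.

For Step 4, fix the scan order $v_1,v_2,\dots$ of a complete search, and put $W_j=w(v_1)+\dots+w(v_j)$. Over the choice of $B$, node $v_j$ is scanned with probability $(1-W_j/W)^q$. The expected scanned weight is thus
$$\sum_jw(v_j)\Big(1-\frac{W_j}W\Big)^q\le\int_0^{w(R)}\Big(1-\frac xW\Big)^qdx\le\min\Big\{w(R),\frac W{q+1}\Big\}=\frac{XW}{q+1}.$$
The last quantity is at least one, so it also pays for starting the search. Since $N$ is independent of $B$ and of the fresh sets, Step 4 takes expected time $O(\mathbb E[N]\,\mu W/(q+1))$.

With a bucket queue, Step 5 takes time linear in $n_i$ and the total size of the stored sets. The remaining work takes $O(W)$ time. ∎

### 4.3 AdaptGreedy Instantiated with SelectBatch

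Lemma 5 and Theorems 2 and 3 together give our main result.

**Theorem 4.** *Let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, and instantiate AdaptGreedy with SelectBatch using $\delta'=\varepsilon\delta/(2r)$. For every $b$ and $r$, this policy achieves the approximation ratio*
$$\gamma_{b,r}-\varepsilon\ \ge\ \frac7{13}-\varepsilon,$$
*both in expectation and with probability at least $1-\delta$ over its random bits. Its expected running time is*
$$O\left(\frac{r\,\big(b\log n+\log\frac1{\varepsilon\delta}\big)(m+n)}{\varepsilon^2\,(1+\varepsilon b)}\right).$$

For the expected guarantee, one may take $\delta=1/2$. The time bound is then that of [1] divided by $1+\varepsilon b$. If batches must have exactly $b$ nodes, they can be padded, since adding nodes never increases the defect.

## 5 Near-Tightness of the Analysis

We now show that (A1) and (A2) cannot give a much better ratio for the batched greedy policy. The instances below are stochastic coverage problems, and we do not claim that they arise from influence graphs.

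**Theorem 5.** *There is a batch submodular objective on which the batched greedy policy obtains less than $0.545\,\mathrm{OPT}$. For $r=2$, the infimum of its ratio over all $b$ and all batch submodular objectives is $\gamma_*$.*

### 5.1 Construction

Fix $b,r\ge2$, an integer $1\le L<b$, and a large integer $K$. Let $\beta=(1+2br/K)^{-1}$.

There are $b^2$ *columns*. Column $x$ has weight $w_x=(1-1/b)^{x-1}$, as in the classical tight example for greedy maximum coverage. Each column has $b!$ *cells*. The cells are also divided into $b$ *bands*, each holding a $1/b$ share of every column.

A cell of column $x$ has $r$ *floors*, and floor $h$ has weight $\beta^{h-1}w_x/b!$. Each cell also has an independent, uniformly random *password* in $[K]^r$. The utility is the total weight covered by the selected items, which are of two kinds.

**Probes.** A probe names a column or a band, together with a guess in $[K]^{r-1}$ for each of its cells. Suppose that the longest common prefix of a guess and the password has length $h-1$. Then the probe covers floors $1,\dots,h$ of that cell, and its state reveals the first $h$ letters of the password.

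**Fillers.** Let $\theta=w_{L+1}$ and $x_1=0$. While $x_i<L$ and $i<r$, let $x_{i+1}\le L$ be the largest integer such that
$$(r-i)\sum_{x_i<x\le x_{i+1}}w_x\le\theta\,(b-L+x_i).\tag{5}$$
Our parameters will ensure that this process reaches $x_{p+1}=L$ for some $p\le r-1$. Choose numbers $w_L>\theta_1>\dots>\theta_p>\theta$.

For each $i\le p$, there are $b-L+x_i$ fillers of *type $i$*. They share the cells of each column $x\in(x_i,x_{i+1}]$ equally, and cover floors $i+1,\dots,r$ of those cells. By (5), each share weighs at most $\theta$. Each filler also covers a private element that brings its total weight to $\theta_i$. Fillers reveal nothing.

### 5.2 Analysis

**Lemma 6.** *This objective is batch submodular.*

*Proof.* Under each realization the utility is a weighted coverage function, so (A1) holds. Private elements clearly satisfy (A2). It remains to verify (A2) for a single cell.

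Let $h\le h'$ be the numbers of letters of its password revealed by $\psi\subseteq\psi'$. In each case, the remaining letters are conditionally uniform. At most one filler touches the cell. If this filler belongs to $S\cup\operatorname{dom}(\psi)$, its floors contribute at least as much to $\Delta(S\mid\psi)$ as to $\Delta(S\mid\psi')$, and we discard them. The remaining floors form an initial segment, which $S\cup\operatorname{dom}(\psi)$ can cover only by probes.

If $h=h'$, the password has the same conditional distribution in both cases, and $\psi'$ leaves no more floors uncovered than $\psi$ does. So (A2) holds.

Suppose that $h<h'$ and that $S$ has positive gain on the remaining floors under $\psi'$. Then some guess in $S$ matches the first $h'$ letters. Under $\psi$, this guess surely gains floor $h+1$, whose weight is $\beta^h$ in units of $w_x/b!$. Under $\psi'$, the set $S$ reaches above floor $h'+1$ with probability at most $2b/K$. Its expected gain is therefore at most $\beta^{h'}(1+2br/K)\le\beta^h$. ∎

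**Lemma 7.** *With probability tending to one as $K\to\infty$, the batched greedy policy behaves as follows. In round $i\le p$, it probes columns $x_i+1,\dots,L$ and takes all fillers of type $i$. In each later round, it probes columns $L+1,\dots,L+b$. Every probe covers exactly one new floor in each of its cells.*

*Proof.* The probability that some selected probe correctly guesses the first unrevealed letter of a cell is $O(1/K)$. Here and below, the implied constants depend only on $b$ and $r$. Exclude this event and use induction on the rounds, setting $x_i=L$ for $i>p$.

Before round $i$, columns $1,\dots,x_i$ are completely covered. Call any other column *open* until it is probed in the current batch. Up to errors of $O(1/K)$, the marginal gains are as follows.

- A probe of an open column $x$ gains $w_x$ if it respects all revealed letters. Otherwise it gains at most $w_x-w_x/b!$. A probe of any other column gains zero.
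- A probe of a band gains at most $\frac1b\sum_{x\text{ open}}w_x$. This is strictly less than the weight of the first open column.
- An unused filler of type $j\ge i$ gains $\theta_j$.

For large $K$, the errors do not affect these strict comparisons. The policy therefore takes open columns and unused fillers in decreasing order of weight, which gives the stated batch. For $i\le p$, this batch completes the coverage of columns $x_i+1,\dots,x_{i+1}$. ∎

*Proof of Theorem 5.* For fixed $b$, $r$ and $L$, we compute all values in the limit $K\to\infty$. Consider the policy that probes all $b$ bands in every round, using the letters revealed so far. It covers every floor, so $\mathrm{OPT}\ge rb(1-e^{-b})$.

Take $b=r^2$ and $L=\lfloor0.55b\rfloor$, with $r$ large. Then $\theta\ge1-L/b\ge0.45$. Whenever $x_{i+1}<L$, maximality in (5) gives
$$\sum_{x_i<x\le x_{i+1}}w_x>\frac{0.2\,b}{r-i}-1.$$
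If this held for all $i<r$, we would have $b>0.2\,b\ln r-r$, which is false for large $r$. So $p$ exists.

By Lemma 7, the greedy policy collects $rb(1-\theta)$ from the first $L$ columns and $(r-p)\,b\,\theta\rho_b$ from the others. The private elements of any type $i<p$ weigh at most $r+1$ in total, by maximality in (5) and $b(\theta_i-\theta)\le1$. Those of type $p$ weigh at most $b$. As $r\to\infty$, the ratio of the greedy policy is therefore at most
$$1-\theta+\theta\rho_b\,\frac{r-p}r+o(1).\tag{6}$$

To bound $r-p$, put $z_i=(L-x_i)/b$. Since $w_x/\theta\ge e^{(L+1-x)/b}$, inequality (5) implies $(r-i)\int_{z_{i+1}}^{z_i}e^zdz\le1-z_i$. Dividing by $(r-i)(1-z_i)$ and summing over $i\le p$ gives
$$J:=\int_0^{L/b}\frac{e^z}{1-z}\,dz\le\sum_{i=1}^p\frac1{r-i}.$$
Comparing the sum with an integral yields $r-p\le1+re^{-J}$.

The integrand has a power series with positive coefficients, and its first eight terms integrate to more than $1.1>\ln3$ on $[0,0.55]$. Hence $(r-p)/r\le1/3$ for large $r$. The upper limit of (6) is then at most
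$$1-e^{-0.55}\Big(1-\frac{1-1/e}3\Big)=0.5446\ldots<0.545.$$

For $r=2$, take $L=\lfloor zb\rfloor$ with $0<z<z_*$. Then $1-e^{-z}<e^{-z}(1-z)$, so $p=1$ for large $b$. By Lemma 7, the value of the greedy policy divided by $2b$ tends to
$$\tfrac12\big[(1-e^{-z})+(1-z)e^{-z}+(1-1/e)e^{-z}\big].$$
This tends to $\gamma_*$ as $z\to z_*$. Remark 1 gives the matching lower bound. ∎

## 6 Related Work

### 6.1 Non-Adaptive Influence Maximization

Kempe et al. [2] obtain the ratio $1-1/e-\varepsilon$. The constant $1-1/e$ is optimal unless $\mathrm P=\mathrm{NP}$, by the hardness of maximum coverage [19]. This barrier also applies to adaptive IM, since feedback is useless when all edges are live.

Borgs et al. [11] introduce RR-sets, and Tang et al. [12] make them practical. Seddighin [14] and, independently, Zhang [13] remove the factor $k$ from the running time. Using these algorithms as black boxes in the analysis of [1] improves its running time but not its ratio.

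### 6.2 Adaptive Influence Maximization

Chen and Krause [4] compare batched greedy selection with the optimal batched policy for minimum-cost coverage. Vaswani and Lakshmanan [5], Han et al. [6] and Sun et al. [7] study batched or multi-round maximization. Huang et al. [1] identify gaps in the high-probability claims of the last two papers and prove the guarantees that we improve.

Esfandiari et al. [8] achieve $1-1/e-\varepsilon$ against the fully sequential optimum with $O(\log n\log k)$ rounds, for fixed $\varepsilon$. Tang and Yuan [9] also let the policy decide when a batch ends. De Azevedo and Hennebelle [10] use repeated batches to bound the adaptivity gap by $O(\log n/\log\log n)$. These results use a stronger benchmark than ours, but give no constant ratio for a prescribed constant number of batches beyond what follows from treating each batch separately.

The diagonal step in Lemma 2 is related to the pairing argument for locally greedy algorithms of Fisher et al. [16], and to its adaptive version in [17]. Our analysis applies such a pairing to whole batches and mixes it with the cardinality argument of [3]. The weights in Lemma 4 form a dual solution of a factor-revealing program in the sense of Jain et al. [18].

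## 7 Conclusion and Future Work

We have raised the approximation ratio for adaptive IM with arbitrary $b$ and $r$ from $0.4685$ to $7/13$, and removed the condition on $r$ from the worst-case guarantee. On batch submodular objectives, the worst-case ratio of the batched greedy policy lies between $0.538$ and $0.545$.

We have not reached the barrier $1-1/e$. Whether it can be attained for every $b$ and $r$ remains open, even for $r=2$. By Theorem 5, a positive answer needs either a different policy or properties of the independent cascade model beyond (A1) and (A2).
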